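\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\Large Consensus in Risk-Aware Distributed Reinforcement Learning\\ Without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked agents that learn from private costs must agree on a value function before they can act on it.
The \emph{CVaR QD-Learning} algorithm of Al Maruf et al.\ seeks such agreement when risk is measured by the conditional value-at-risk (CVaR), and its main guarantee is almost sure consensus.
Existing consensus proofs for tabular distributed Q-learning first bound the iterates and then analyze the disagreement.
In this paper, we remove the first stage.
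The disagreement satisfies a closed inequality, and consensus follows from that inequality in a few lines, with no stochastic approximation lemma.
The same argument gives consensus uniformly in the confidence level, together with a faster rate.
We also give two examples that correct the original analysis: the iterates can be unbounded, and the fixed point of the accompanying Bellman operator need not be the optimal value function.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed reinforcement learning, agents observe a common state and action, incur private costs, and exchange estimates over a graph.
QD-learning \cite{kar} combines a Q-learning step with an averaging step, and lets the second dominate as time passes.
To account for rare and costly outcomes, the authors of \cite{maruf} combined this scheme with the CVaR recursion of \cite{chow}.
Their main theorem on the resulting algorithm \cite[Thm.~2]{maruf} states that the agents' value functions reach consensus almost surely.

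The proof in \cite{maruf} asserts that the iterates are bounded and then applies Lemmas 4.1 and 4.2 of \cite{kar}.
Boundedness also precedes consensus in the risk-neutral analyses of \cite[Lemma~5.1]{kar} and \cite[Props.~1--2]{xie}, and the recent work \cite{panagou} reduces its convergence claim to \cite{kar}.
The simplest argument of this kind that we know is \cite[Sec.~3.3]{lim}, for a risk-neutral algorithm with a constant step size.
It proves a uniform bound on the iterates, unrolls the disagreement recursion, and sums the resulting series.
For the CVaR update, however, a uniform bound can fail.

Our proof needs no bound on the iterates over time.
All agents apply the same Lipschitz map, so their targets differ by at most a constant plus a multiple of the current disagreement, however large the targets are.
The averaging step eventually absorbs this difference.

The ingredients have precedents.
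Separating a common Lipschitz term from bounded individual terms is familiar in synchronization \cite{funnel} and decentralized optimization \cite{lian}, and sup-norm envelopes are standard for asynchronous iterations \cite{tsitsiklis}.
In \cite{kar} and \cite[Lemma~3.5]{lim}, local targets are compared with the target of the average table in order to study that average, once the disagreement has been controlled.
We use this comparison to control the disagreement itself.
Our contributions are as follows:
\begin{itemize}
\item We prove the consensus theorem of \cite{maruf} from one pathwise inequality.
\item We obtain uniformity in the confidence level, and a rate, from the same inequality.
\item We show that the boundedness assertion in \cite{maruf} and the optimality assertion of \cite[Thm.~1]{maruf} are false in general. Our proof uses neither.
\end{itemize}

Sec.~\ref{sec:setup} states the problem and Sec.~\ref{sec:consensus} contains the proof.
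Sec.~\ref{sec:algorithm} checks the hypotheses for the weights of \cite{maruf} and derives the rate.
Sec.~\ref{sec:examples} gives the examples, and Sec.~\ref{sec:conclusion} concludes.

\section{Setup and Problem Formulation}\label{sec:setup}

This section recalls the model and update rule of \cite{maruf} and lists the conditions that we use.

\subsection{Setup}

There are $N\ge2$ agents on a simple, connected, undirected graph with Laplacian $L$.
Agent $n$ has neighbor set $\mathcal N(n)$.
The kernel of $L$ is spanned by the all-ones vector $\mathbf 1$, and $\lambda>0$ denotes the smallest nonzero eigenvalue of $L$.

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, the transition law is $P$, and the discount factor is $\gamma\in[0,1)$.
Local costs satisfy $|c_n(s,a)|\le C_{max}$.
The set $\mathcal Y$ of confidence levels is $(0,1]$ or a finite grid in $(0,1]$.
An \emph{entry} is a triple $x=(s,a,y)$, and a \emph{table} is a bounded real function of the entries.
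Agent $n$ starts from an arbitrary table $Q_{n,0}$.

\subsection{CVaR QD-Learning}

At time $k$, the agents observe $(s_k,a_k)$ and a successor $s'_k\sim P(\cdot|s_k,a_k)$.
They update $x=(s_k,a_k,y)$ for one level $y$, as in \cite[Eqn.~(11)]{maruf}, or for all levels together, as in \cite[Algorithm~1]{maruf}.
Let $T_x$ be the set of times at which $x$ is updated.
For $k\in T_x$,
\begin{align}\label{eq:update}
Q_{n,k+1}(x)={}&(1-\alpha_k)Q_{n,k}(x)\nonumber\\
&+\alpha_k\big(c_n(s_k,a_k)+F_{k,x}(Q_{n,k})\big)\nonumber\\
&-\beta_k\sum_{l\in\mathcal N(n)}\big(Q_{n,k}(x)-Q_{l,k}(x)\big),
\end{align}
where $\alpha_k,\beta_k>0$ and
\begin{align*}
F_{k,x}(Q):=\gamma\min_{a'\in\mathcal A}\ \sup_{\xi\in\Xi_{k,x}}\xi\,Q(s'_k,a',y\xi).
\end{align*}
Other entries are unchanged.
The product is read as zero when $\xi=0$, and we write a supremum so that attainment need not be assumed.

For $\mathcal Y=(0,1]$, the set $\Xi_{k,x}$ consists of the values at $s'_k$ of the functions in the CVaR envelope
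\begin{align*}
\mathcal U(x):=\Big\{\xi:\mathcal S\to[0,\tfrac1y]\ :\ \sum_{s'}\xi(s')P(s'|s,a)=1\Big\}.
\end{align*}
Almost surely, these values are at most $R:=1/p$, where $p$ is the smallest positive transition probability.
On a grid, $\Xi_{k,x}$ consists of the multipliers with $y\xi\in\mathcal Y$ that obey an upper bound estimated from the common trajectory.
These are at most $R:=1/\min\mathcal Y$.
In both cases, $1\in\Xi_{k,x}\subseteq[0,R]$, and the set is the same for all agents.

If two bounded functions differ everywhere by at most $\delta$, then so do their suprema, and so do their infima.
Hence, for any tables $Q$ and $Q'$,
\begin{align}\label{eq:lip}
|F_{k,x}(Q)-F_{k,x}(Q')|\le R\,\|Q-Q'\|_\infty.
\end{align}
Since $F_{k,x}(0)=0$, each step of Eqn.~\eqref{eq:update} takes tables to tables.

\subsection{Problem Formulation}

Let $\bar Q_k:=\frac1N\sum_nQ_{n,k}$.
The claim of \cite[Thm.~2]{maruf} is that $Q_{n,k}(x)-\bar Q_k(x)\to0$ almost surely, for every $n$ and $x$.
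We prove it under two conditions:
\begin{itemize}
\item[(C1)] $A_k:=(1-\alpha_k)I_N-\beta_kL$ is positive semidefinite for all $k$, and $\alpha_k/\beta_k\to0$.
\item[(C2)] $\sum_{k\in T_x}\beta_k=\infty$ for every entry $x$.
\end{itemize}
Condition (C1) is assumed in \cite{maruf}.
Condition (C2) is its assumption $\sum_k\beta_k=\infty$, written for an individual entry, since the proof in \cite{maruf} treats every index $k$ as an update of the entry under study.
Sec.~\ref{sec:algorithm} verifies (C2) for the algorithm and shows that it cannot be dropped.

\section{Consensus of CVaR-based Distributed Learning}\label{sec:consensus}

Our main result follows from Eqn.~\eqref{eq:lip} and the spectral gap of the graph.

\begin{theorem}[Consensus]\label{thm:main}
Suppose that (C1) and (C2) hold almost surely.
Then, with probability one,
\begin{align*}
\lim_{k\to\infty}|Q_{n,k}(x)-\bar Q_k(x)|=0\quad\text{for all $n$ and $x$.}
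\end{align*}
If all levels are updated together, then also $\|Q_{n,k}-\bar Q_k\|_\infty\to0$ with probability one.
\end{theorem}

\begin{proof}
Fix a sample path on which Eqn.~\eqref{eq:lip}, (C1) and (C2) hold.
Let $z_k(x):=(Q_{n,k}(x))_{n=1}^N$, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and set
\begin{align*}
e_k(x):=\|\Pi z_k(x)\|_2,\qquad B_k:=\max\{1,\sup_xe_k(x)\}.
\end{align*}
The coordinates of $\Pi z_k(x)$ are $Q_{n,k}(x)-\bar Q_k(x)$, so $\|Q_{n,k}-\bar Q_k\|_\infty\le B_k<\infty$.

For $k\in T_x$, Eqn.~\eqref{eq:update} reads $z_{k+1}(x)=A_kz_k(x)+\alpha_ku$, where $u_n=c_n(s_k,a_k)+F_{k,x}(Q_{n,k})$.
By Eqn.~\eqref{eq:lip}, every $u_n$ is within $C_{max}+RB_k$ of the same number $F_{k,x}(\bar Q_k)$.
As $\Pi\mathbf 1=0$, this gives $\|\Pi u\|_2\le KB_k$ with $K:=\sqrt N(C_{max}+R)$.
The symmetric matrix $A_k$ commutes with $\Pi$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\lambda\beta_k]$.
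Therefore
\begin{align}\label{eq:key}
e_{k+1}(x)\le(1-\lambda\beta_k)\,e_k(x)+K\alpha_kB_k,\quad k\in T_x.
\end{align}

Given $\varepsilon\in(0,1]$, choose $m$ such that $K\alpha_k\le\varepsilon\lambda\beta_k$ for all $k\ge m$.
For such $k$, the right side of Eqn.~\eqref{eq:key} is at most $B_k$, and the other entries do not change.
Thus $B_{k+1}\le B_k$ for $k\ge m$, and $B:=\sup_{k\ge0}B_k$ is finite.
For $k\in T_x$ with $k\ge m$, Eqn.~\eqref{eq:key} now gives
\begin{align}\label{eq:shift}
e_{k+1}(x)-\varepsilon B\le(1-\lambda\beta_k)\big(e_k(x)-\varepsilon B\big).
\end{align}
Iterating, we obtain for all $k\ge m$ that
\begin{align*}
e_k(x)\le\varepsilon B+B\exp\Big(-\lambda\sum_{t\in T_x,\ m\le t<k}\beta_t\Big).
\end{align*}
The last term tends to zero by (C2), and $B$ does not depend on $\varepsilon$.
Hence $e_k(x)\to0$.
If all levels are updated together, there are only finitely many distinct sets $T_x$, so the convergence is uniform in $x$.
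\end{proof}

\section{Application to the CVaR QD-Learning Algorithm}\label{sec:algorithm}

We now specialize to the weights of \cite{maruf}, namely
\begin{align}\label{eq:weights}
\alpha_k=\frac{\alpha_0}{(\nu_k+1)^{\tau_1}},\qquad
\beta_k=\frac{\beta_0}{(\nu_k+1)^{\tau_2}},
\end{align}
where $\tau_1\in(\frac12,1]$, $\tau_2\in(0,\tau_1-\frac12)$, and $\alpha_0,\beta_0$ are chosen so that every $A_k$ is positive semidefinite.
Of the restrictions on the exponents, we need only $0\le\tau_2<\tau_1\le1$.
In particular, we do not use the condition $\sum_k\beta_k^2<\infty$, which is listed in \cite{maruf} but is incompatible with $\tau_2<\frac12$.

The algorithm follows a base policy that visits every state-action pair infinitely often \cite[Sec.~V]{maruf}.
The counter $\nu_k$ has two readings, and Theorem~\ref{thm:main} covers both.

With a \emph{local clock}, as in \cite{kar}, $\nu_k$ counts the earlier visits to $(s_k,a_k)$.
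Each value occurs at most $|\mathcal S||\mathcal A|$ times, so $\nu_k\to\infty$ and (C1) holds.
The sum in (C2) is $\beta_0\sum_{j\ge1}j^{-\tau_2}=\infty$.
The same reasoning applies, with entries in place of pairs, if the levels of a grid are updated one at a time and each entry is updated infinitely often.

With a \emph{global clock}, $\nu_k=k$ and (C1) is immediate.
Under a stationary base policy, with any restarts drawn from a fixed law, the pairs $(s_k,a_k)$ form a finite Markov chain.
A pair visited infinitely often is positive recurrent, so by the strong law of large numbers its $j$th visit occurs at time $O(j)$ almost surely.
Comparison with $\sum_jj^{-\tau_2}$ gives (C2).

To see that (C2) cannot be dropped, take $N=2$, $\gamma=0$, zero costs and $\alpha_0+2\beta_0<1$.
Each update of $x$ multiplies $Q_{1,k}(x)-Q_{2,k}(x)$ by $1-\alpha_k-2\beta_k$.
If $\sum_{k\in T_x}\beta_k<\infty$, these factors have a positive product, and an initial disagreement persists.

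The proof of Theorem~\ref{thm:main} also yields a rate.
The argument in \cite{maruf} claims every exponent below $\tau_1-\tau_2-\frac12$, and we obtain the exponent $\tau_1-\tau_2$.

\begin{corollary}[Rate]
Use the weights \eqref{eq:weights} with a local clock, and update all levels together.
If $j$ is the number of visits to $(s,a)$ before time $k$, then almost surely
\begin{align*}
\sup_y|Q_{n,k}(s,a,y)-\bar Q_k(s,a,y)|=O\big(j^{-(\tau_1-\tau_2)}\big).
\end{align*}
\end{corollary}

\begin{proof}
Put $\varepsilon:=\frac{K\alpha_0}{\lambda\beta_0}(j/2)^{\tau_2-\tau_1}$.
At each of the last $\lceil j/2\rceil$ visit times $t<k$, we have $j/2\le\nu_t+1\le j$.
Hence $K\alpha_t\le\varepsilon\lambda\beta_t$ and $\beta_t\ge\beta_0j^{-\tau_2}$.
Since $B_t\le B$, Eqn.~\eqref{eq:key} implies Eqn.~\eqref{eq:shift} at these times.
Iterating gives, for every $y$,
\begin{align*}
e_k(s,a,y)\le\varepsilon B+B\exp\big(-\lambda\beta_0j^{1-\tau_2}/2\big).
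\end{align*}
The second term decays faster than any power of $j$.
\end{proof}

\section{Examples}\label{sec:examples}

This section examines two other assertions of \cite{maruf}.
It is not needed for Theorem~\ref{thm:main}.

\subsection{Boundedness of the Iterates}

The original consensus proof rests on the assertion that $\sup_k\|Q_{n,k}\|_\infty<\infty$ almost surely.
This can fail because a sampled multiplier $\xi$ can cancel the discount.

\begin{prop}
Take two states, one action, $P\equiv\frac12$, $\gamma=\frac12$, $c_n\equiv1$ and $Q_{n,0}\equiv0$.
Update all levels in $(0,1]$ together, using the weights \eqref{eq:weights} with either clock.
Then $\sup_k\|Q_{n,k}\|_\infty=\infty$ almost surely.
\end{prop}

\begin{proof}
All agents hold the same nonnegative table $Q_k(s,y)$.
We have $\alpha_k\le1$, and, as in Sec.~\ref{sec:algorithm}, the sum of $\alpha_k$ over the visits to each state diverges almost surely.
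Let $q(y):=\min_s\liminf_kQ_k(s,y)$.

For $y\le\frac12$, the multiplier $\xi=2$ is admissible, so the target $1+F_{k,x}(Q_k)$ is at least $1+Q_k(s'_k,2y)$.
Thus, for any real $r<1+q(2y)$, all sufficiently late visits to $s$ satisfy
\begin{align*}
r-Q_{k+1}(s,y)\le(1-\alpha_k)\big(r-Q_k(s,y)\big).
\end{align*}
It follows that $q(y)\ge r$.
Hence $q(y)\ge1+q(2y)$, and $q(2^{-i})\ge i$ for every $i\ge1$.
\end{proof}

The original route can be repaired with a weighted bound.
The matrix $A_k$ has nonnegative entries and row sums $1-\alpha_k$, and $|yF_{k,x}(Q)|\le\gamma\sup|y'Q(s',a',y')|$.
Induction therefore gives $|Q_{n,k}(s,a,y)|\le M/y$ for any $M\ge C_{max}/(1-\gamma)$ that bounds the initial tables.
That route must still analyze the disagreement afterwards, and its bound deteriorates as $y\to0$.
The proof of Theorem~\ref{thm:main} needs no weighted bound and is uniform in $y$.

\subsection{Optimality of the Bellman Fixed Point}

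Let $c:=\frac1N\sum_nc_n$, and let $Q^*(s,a,y)$ be the least CVaR at level $y$ of $\sum_t\gamma^tc(s_t,a_t)$ over history-dependent policies started from $(s,a)$.
Theorem~1 of \cite{maruf} concerns the operator
\begin{align*}
\mathbf T[Q](x):={}&c(s,a)+\gamma\min_{a'}\sup_{\xi\in\mathcal U(x)}\\
&\quad\sum_{s'}\xi(s')P(s'|s,a)\,Q(s',a',y\xi(s')).
\end{align*}
It asserts that the iterates of $\mathbf T$ converge to a unique fixed point, and that this point is $Q^*$.
The first assertion is correct.
The weights $\xi(s')P(s'|s,a)$ are nonnegative and sum to one, so the observation preceding Eqn.~\eqref{eq:lip} makes $\mathbf T$ a $\gamma$-contraction on the complete space of tables.
The second assertion fails, even at the risk-neutral level.

\begin{prop}
Let $\mathcal S=\mathcal A=\{0,1\}$, $P\equiv\frac12$, $c(s,a)=|s-a|$ and $\gamma\in(0,1)$.
Then $\mathbf T[Q^*]\ne Q^*$.
\end{prop}

\begin{proof}
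Costs are nonnegative, and choosing $a_t=s_t$ for $t\ge1$ incurs no cost after time zero.
Hence $Q^*(s,a,y)=c(s,a)$.
At $y=1$ the envelope contains only $\xi\equiv1$, so $\mathbf T[Q^*](s,a,1)=c(s,a)+\gamma/2$.
\end{proof}

The gap arises because $\mathbf T$ selects $a'$ before the successor is known.
Selecting it afterwards leads to the recursion of \cite{chow}, whose optimality was disproved, for a different reason, in \cite[Thm.~3.2]{hau}.

\section{Conclusion}\label{sec:conclusion}

We proved consensus of CVaR QD-Learning from a single inequality for the disagreement between agents.
The proof uses only a common Lipschitz target, bounded costs, and an averaging step that is persistent and eventually dominant.
It gives consensus uniformly in the confidence level, even when the iterates are unbounded.

Like the theorem of \cite{maruf}, our result concerns agreement and does not identify a limit of the common table.
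A natural next step is to apply the argument to a distributed update whose Bellman operator is exact for the CVaR objective.

\end{document}
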